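# Exact Byzantine Multi-Agent Optimization with an Unknown Generic Assignment Matrix

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** Su and Vaidya studied a network of $n$ agents, up to $f$ of them Byzantine, in which every local cost is a convex combination of $k$ input functions. The goal is to minimize the average of the input functions. They solved this problem when the matrix of weights is known, and, for scalar inputs with a common optimum, when it is unknown.

This report treats the remaining case: the matrix is unknown and the inputs need not share an optimum. We assume that the inputs are affinely independent and that the nonzero weights are in general position. For such instances we give a tight condition for exact optimization, on every directed graph and in every dimension. Tightness is among algorithms that may abstain but never converge to a wrong point. On a complete graph, the condition says that for every input $j$ and every nonempty set $T$ of other inputs, more than $2f+|T|$ agents hold some input in $T$ without holding $j$. Knowing who holds which input lowers this requirement by exactly one. The largest tolerable fraction of faulty agents tends to $1/8$ for $n\gg k\log k$ and large $k$.

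On $(2f+1)$-connected graphs with analytic inputs, a randomized decoder recovers exact gradients up to the same threshold. It runs in polynomial time when each agent holds boundedly many inputs and the inputs have comparable numbers of holders.

**Keywords:** Distributed optimization; Byzantine faults; side information; directed networks; transversal matroids

## 1 System Model and Problem Formulation

We use the model of Su and Vaidya [18], with vector arguments. The agents are the nodes of a known directed graph $G(\mathcal V,\mathcal E)$, where $|\mathcal V|=n$. They exchange messages along its edges in synchronous rounds and compute with real numbers. An unknown set $\mathcal F$ of at most $f$ agents is faulty. Faulty agents know the whole instance, may collude, and may send different messages to different neighbors.

A function $\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and Lipschitz and its set of minimizers is nonempty and compact. There are $k\ge2$ admissible input functions $h_1,\dots,h_k$, also called *jobs*. Agent $i$ can evaluate only

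$$g_i=\sum_{j=1}^k \mathbf A_{ji}h_j .$$

The *assignment matrix* $\mathbf A\in\mathbb R^{k\times n}$ is nonnegative, and each of its columns $a_i$ sums to one. The non-faulty agents seek a common point of

$$X=\operatorname{argmin} h,\qquad h=\frac1k\sum_{j=1}^k h_j. \tag{1}$$

No agent is told $\mathbf A$, not even its own column. For instance, $h_j$ may be the loss on population $j$, while each agent sees an unlabeled mixture of a few populations.

Let $H_j=\{i:\mathbf A_{ji}>0\}$ be the set of *holders* of job $j$, and let $H_T=\bigcup_{l\in T}H_l$. The *rank* of a set $I$ of agents is the rank of its columns. Let $\nu(I)$ be the largest number of agents of $I$ that can be matched to distinct jobs that they hold. The rank of $I$ never exceeds $\nu(I)$.

**Definition 1.** The matrix $\mathbf A$ is *generic* if every $I\subseteq\mathcal V$ has rank $\nu(I)$. An instance is *generic* if $\mathbf A$ is generic and the jobs are affinely independent, that is, $\sum_jc_jh_j\equiv0$ and $\sum_jc_j=0$ imply $c=0$.

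For any holder sets, almost all weights are generic, because a minor that contains a matching is a nonzero polynomial in the weights. Section 3.2 shows that neither part of the definition can simply be dropped.

At each stage of an algorithm, an agent outputs a point or abstains. The algorithm *solves* an instance if, in every execution, all non-faulty agents eventually stop abstaining and their outputs converge to one point of $X$.

Any single instance is solved by an algorithm with the answer built in, so a necessary condition must exclude guessing. Given $G$, $f$ and $k$, we call an algorithm *sound* if it has the following property on every generic instance: whenever a non-faulty agent outputs infinitely many points, they converge to a point of $X$. Algorithms are deterministic except in Section 4.

As an example, take three jobs, and give each pair of jobs to $2f+3$ agents with generic weights. The jobs are the vertices of a triangle in function space, and the local costs lie on its sides. Each side carries at least $f+3$ truthful reports. Any other line carries at most two truthful reports and $f$ false ones. On a complete graph the agents can therefore find the sides, intersect them, and recover $h$.

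**Contributions:** All positive results concern generic instances.

1. We define an integer $\sigma(G,\mathbf A)$ that depends only on the graph, on $f$ and on the holder sets. One sound algorithm solves all instances with $\sigma(G,\mathbf A)\ge1$. For every other generic matrix there are inputs that no sound algorithm solves. If the holder sets are known, the tight condition is $\sigma(G,\mathbf A)\ge0$ (Theorems 1 and 2). The algorithm for arbitrary graphs is not efficient.
2. On $(2f+1)$-connected graphs, a randomized decoder reaches the same threshold and is stable under small errors in the reports (Theorem 3). For analytic jobs it yields exact gradients of $h$. Its time is polynomial for *every* assignment above the threshold with boundedly many jobs per agent and comparable holder counts (Theorem 4).
3. On these graphs, if each agent holds $s\le k/2$ random jobs and $n\gg k\log k$, the tolerable fraction of faults is asymptotically $s(k-s)/(2k(k-1))$. The decoder is then polynomial for $s=O(\log n)$. No assignment asymptotically beats $s=\lfloor k/2\rfloor$ (Corollaries 1 and 2).

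Our algorithms relay and store more than a single estimate. They do not have the minimal state of the consensus-based algorithm in [18].

**Organization:** Section 2 reviews related work. Section 3 gives the tight condition, Section 4 the efficient decoder, and Section 5 a summary. The longer proofs are in the appendices.

## 2 Related Work

Exact Byzantine optimization has mainly followed the two routes of [18]. The first uses a known code. It led to DRACO [5] and to gradient codes for general data assignments [12, 19]. These schemes allow arbitrary jobs, but the decoder knows the coefficients.

The second route uses redundancy in the optima. Gupta and Vaidya [10] identified $2f$-redundancy as the tight condition for minimizing the sum of the non-faulty costs. For differentiable convex costs and $f\ge1$, it forces a common minimizer. Zhu et al. [20] treat vector arguments on incomplete graphs under a similar assumption.

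Without redundancy, heterogeneous costs cause an unavoidable error [14]. That bound concerns the average of the non-faulty local costs, which is a different target from (1). The closest model to ours is that of BOBA [2], which uses the simplex formed by gradients under label skew. It locates the vertices with clean data at a server. We use no trusted data. We know of no earlier tight fault threshold for (1) when the weights are unknown and the optima differ.

Without faults, recovering a factorization from its zeros is a classical subject. For $f=0$ on a complete graph, our two conditions are combinatorial forms of rank conditions from factor analysis [1, 16]. Related geometry appears in dictionary learning [6, 17] and nonnegative matrix factorization [9]. The algorithm of [17] handles random matrices with more nonzeros per column than our polynomial bounds allow, but it has no corrupted columns.

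We borrow several tools. Lemma 1 is standard transversal matroid theory [4], and one step of Theorem 1 is a lemma of Bondy and Welsh [3]. Accepting a claim that is witnessed avoiding every possible fault set goes back to Dolev [7]. Soundness is modeled on safe broadcast [15]. The decoder builds on random sampling of subspaces [8, 11] and on the analysis of Karger's contraction algorithm [13].

## 3 Optimization without Side Information over Directed Graphs

### 3.1 Terminology

**Definition 2.** The *surplus* of $S\subseteq\mathcal V$ is

$$\sigma(S)=\min_{j}\ \min_{\emptyset\ne T\subseteq[k]\setminus\{j\}}\Big(\big|(H_T\setminus H_j)\cap S\big|-|T|\Big).$$

**Definition 3.** A *source component* is a strongly connected component of $G-D$ with no incoming edge in $G-D$, for some $D\subsetneq\mathcal V$ with $|D|\le2f$. Let $\sigma(G,\mathbf A)$ be the least surplus of a source component.

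A nonempty family of vectors is *cyclic* if each member lies in the span of the others. We use the same word for a set of agents whose columns form such a family.

**Lemma 1.** Let $\mathbf A$ be generic.

(a) The columns of a cyclic set span a coordinate subspace of $\mathbb R^k$.

(b) If $I\cap H_j=\emptyset$, then $I$ has rank $k-1-\max_T(|T|-|H_T\cap I|)$. The maximum is over all $T\subseteq[k]\setminus\{j\}$, including the empty set.

(c) For an integer $e\ge0$, we have $\sigma(S)\ge e$ if and only if every $S\setminus H_j$ has rank $k-1$ after any deletion of at most $e$ agents.

*Proof.* (a) Let $I$ be cyclic. By König's theorem, the bipartite graph between $I$ and its jobs has a vertex cover of size $\nu(I)$. If the cover contained an agent, deleting that agent would lower $\nu$, and hence the rank. So the cover is a set $J$ of jobs. The columns of $I$ are supported on $J$ and have rank $|J|$.

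(b) This is the defect form of Hall's theorem.

(c) By (b), a set $I\subseteq S\setminus H_j$ has rank $k-1$ exactly when $|H_T\cap I|\ge|T|$ for every $T\not\ni j$. These inequalities survive all deletions of at most $e$ agents exactly when each nonempty $T$ has slack at least $e$. ∎

In particular, $\sigma(S)\ge1$ means that every $S\setminus H_j$ is cyclic and has rank $k-1$.

### 3.2 Necessary Condition

**Theorem 1.** Let $\mathbf A$ be generic and let $d\ge1$.

(i) If $\sigma(G,\mathbf A)\le0$, some generic instance with matrix $\mathbf A$ is solved by no sound algorithm.

(ii) If $\sigma(G,\mathbf A)<0$, no algorithm solves all generic instances that have the same holder sets as $\mathbf A$.

The proof is in Appendix A. It tilts one facet of the simplex of jobs without changing any local cost in a source component.

**Corollary 1.** If $\sigma(G,\mathbf A)\ge0$, then $|H_l\setminus H_j|\ge2f+1$ for all $l\ne j$, and

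$$2f+1\le\frac{\lfloor k^2/4\rfloor}{k(k-1)}\,n .$$

*Proof.* Every $H_j$ is nonempty, since otherwise all surpluses are negative. Thus $D=H_l\setminus H_j$ is a proper subset of $\mathcal V$. If $|D|\le2f$, a source component of $G-D$ has negative surplus, which proves the first claim. An agent with $s$ jobs lies in $s(k-s)\le\lfloor k^2/4\rfloor$ of the $k(k-1)$ sets $H_l\setminus H_j$. Averaging gives the second claim. ∎

Thus, when the weights are unknown, giving the agents more jobs can reduce fault tolerance. A job is identified by the agents that do not hold it.

The next statement, also proved in Appendix A, explains why we assume independence. To handle arbitrary jobs, every job must be stored unmixed.

**Proposition 1.** Let $\mathbf A$ be generic. Suppose that, for some job $l$, a source component contains no agent whose only job is $l$. Then no algorithm solves (1) for all admissible jobs and all generic matrices with the same holder sets as $\mathbf A$.

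General position of the weights matters as well. In the triangle example, suppose that all agents on a side use the same weights. Their local costs are then those of a generic instance with three unmixed jobs, whose average is in general not $h$.

### 3.3 Sufficiency of the Condition

Given probe points $z_1,\dots,z_m$, put

$$y_i=(1,g_i(z_1),\dots,g_i(z_m))^{\mathsf T},\qquad w_j=(1,h_j(z_1),\dots,h_j(z_m))^{\mathsf T}.$$

Then $y_i=\mathbf Wa_i$, where $\mathbf W=[w_1,\dots,w_k]$. When $\mathbf W$ has rank $k$, we call the span of a subset of its columns a *face*. The *facets* are $\Phi_j=\operatorname{span}\{w_l:l\ne j\}$. The vector $w_j$ is the unique point of $\bigcap_{l\ne j}\Phi_l$ with first coordinate one.

A *report* at agent $v$ consists of a simple path ending at $v$ and the vector received along it. The trivial path carries $y_v$. A *witness* for a subspace $U$ is a family of reports with distinct origins whose vectors are cyclic and span $U$.

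**Definition 4.** A subspace $U$ is *solid* at $v$ if, for every $F'\subseteq\mathcal V\setminus\{v\}$ with $|F'|\le f$, it has a witness whose paths all avoid $F'$.

There are finitely many reports, so $v$ can list its solid subspaces. Let $\Gamma_t=2^{-t}\mathbb Z^d\cap[-t,t]^d$.

---

**Algorithm 1** (agent $v$, stage $t\ge1$)

1. *Transmit step:* Compute $y_v$ for the probe set $\Gamma_t$. For $n-1$ rounds, send and relay these vectors along all simple paths.
2. *Receive step:* Record one report for each simple path ending at $v$. Replace a missing or malformed vector by a default.
3. *Decoding step:* Abstain unless there are one solid subspace of dimension $k$ and $k$ solid subspaces of dimension $k-1$. Otherwise treat the latter as the facets, compute the vectors $w_j$ up to order, and average them to obtain $h$ on $\Gamma_t$.
4. *Update step:* Output a minimizer of $h(z)+\|z\|^2/t$ over $\Gamma_t$.

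---

**Lemma 2.** Let $\mathbf A$ be generic and let $v$ be non-faulty.

(a) Every solid subspace lies in the range of $\mathbf W$. If $\mathbf W$ has rank $k$, every solid subspace is a face.

(b) If $\mathbf W$ has rank $k$ and $\sigma(G,\mathbf A)\ge1$, then the range of $\mathbf W$ and all facets are solid.

*Proof.* (a) Take $F'=\mathcal F$. The witness then consists of true vectors $\mathbf Wa_i$ of distinct agents. If $\mathbf W$ is injective, these agents form a cyclic set, and Lemma 1(a) applies.

(b) Fix $F'$. Some source component $S$ of $G-(\mathcal F\cup F')$ reaches $v$ in that graph. So for every $i\in S$, agent $v$ has a true report whose path avoids $F'$. By Lemma 1(c), the reports from $S\setminus H_j$ form a witness for $\Phi_j$. The union of the witnesses for $\Phi_1$ and $\Phi_2$ is a witness for the range. ∎

**Theorem 2.**

(i) Algorithm 1 is sound, and it solves every generic instance with $\sigma(G,\mathbf A)\ge1$. If soundness is not required, these instances can be solved without knowing $k$.

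(ii) If the agents know the holder sets, all generic instances with $\sigma(G,\mathbf A)\ge0$ can be solved.

*Proof.* (i) Suppose that a non-faulty agent does not abstain at stage $t$. By Lemma 2(a), $\mathbf W$ has rank $k$ and the $k$ subspaces are the facets. Hence the decoded values of $h$ are exact.

Let $x^\circ$ be the point of $X$ of least norm. For large $t$, a point of $\Gamma_t$ lies within $\sqrt d\,2^{-t}$ of $x^\circ$. The output $x_t$ therefore satisfies

$$h(x_t)+\|x_t\|^2/t\le h(x^\circ)+\|x^\circ\|^2/t+O(2^{-t}).$$

Since $h(x_t)\ge h(x^\circ)$, we get $\limsup\|x_t\|\le\|x^\circ\|$ and $h(x_t)\to h(x^\circ)$. Every limit point is thus $x^\circ$, so $x_t\to x^\circ$. This proves soundness.

The kernels of the matrices $\mathbf W$ decrease with $t$. Their intersection is zero, because the grids have dense union and the jobs are continuous and affinely independent. So $\mathbf W$ eventually has rank $k$. If $\sigma(G,\mathbf A)\ge1$, Lemma 2 shows that no non-faulty agent abstains from then on. From that stage, $k$ is also the largest dimension of a solid subspace, so it need not be supplied.

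(ii) Change the decoding step. For each $j$, seek a subspace of dimension $k-1$ that, for every $F'$, is spanned by some reports that originate outside $H_j$ and avoid $F'$. Once $\mathbf W$ has rank $k$, the choice $F'=\mathcal F$ shows that only $\Phi_j$ can qualify. The proof of Lemma 2(b), using Lemma 1(c) with $e=0$, shows that $\Phi_j$ does qualify. The rest is unchanged. ∎

## 4 Efficient Decoding without Side Information

In this section $G$ is *$(2f+1)$-connected*: $n\ge2f+2$, and $G$ remains strongly connected after any deletion of at most $2f$ agents. The source components are then the sets $\mathcal V\setminus D$. By Lemma 1(c), the condition $\sigma(G,\mathbf A)\ge1$ becomes

$$\sigma(\mathcal V)\ge2f+1. \tag{2}$$

By Menger's theorem, any non-faulty agent can send to any other reliably, over an edge or by majority over $2f+1$ internally disjoint paths. Each agent thus receives vectors $\hat y_1,\dots,\hat y_n\in\mathbb R^N$, of which at most $f$ are arbitrary. We also allow an error $\|\hat y_i-y_i\|\le\eta$ for non-faulty $i$. Exact evaluation is the case $\eta=0$.

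### 4.1 Algorithm Structure

The decoder must find the facets among exponentially many subspaces. It must also reject forged facets without trying every fault set. One random process serves both purposes.

Fix a tolerance $\tau\ge0$, and let $Z(U)=\{i:\operatorname{dist}(\hat y_i,U)\le\tau\}$. A *random chain in* $Z\subseteq\mathcal V$ starts at $U_0=\{0\}$. At step $q$, it forms the set $O_q=Z\setminus Z(U_q)$ and stops if this set is empty. Otherwise it picks $i\in O_q$ uniformly and sets $U_{q+1}=U_q+\operatorname{span}\hat y_i$.

Given a budget $Q\ge1$, a *test* of $U$ runs a random chain in $Z(U)$. It rejects $U$ if

$$\prod_{q=0}^{\dim U-1}\Big(1-\frac{f+1}{|O_q|}\Big)<\frac1Q. \tag{3}$$

The product is taken to be zero as soon as one of these sets has $|O_q|\le f+1$. Write $\Pi_U$ for the orthogonal projector onto $U$.

---

**Algorithm 2** (parameters $f,Q,\tau$ and failure probability $\delta$)

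1. *Sampling step:* Run $M=\lceil Q\ln(2n/\delta)\rceil$ random chains in $\mathcal V$. Every nonzero subspace that occurs is a candidate.
2. *Testing step:* Test each candidate $\lceil Q\ln(2nM/\delta)\rceil$ times. Discard it if any test rejects.
3. *Selection step:* Let $\hat k$ be the largest surviving dimension. Among the survivors of dimension $\hat k-1$, choose a maximal family $\hat\Phi_1,\hat\Phi_2,\dots$ whose projectors are more than $\sqrt\tau$ apart in Frobenius norm.
4. *Decoding step:* For each $j$, return a minimizer of $\sum_{l\ne j}\operatorname{dist}(w,\hat\Phi_l)^2$ over the vectors $w$ with first coordinate one.

---

### 4.2 Analysis of Algorithm 2

Let $r=\max_j|H_j|$. For $1\le t\le k-1$, define

$$\sigma_t=\min_{j}\ \min_{T\not\ni j,\ |T|\ge t}\big(|H_T\setminus H_j|-|T|\big),\qquad m_t=\sigma_t+t-2f-1 .$$

Under (2) we have $m_t\ge t$ and $r\ge2f+2$. The budget that we need is

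$$Q(\mathbf A)=(1+2r)\prod_{t=1}^{k-1}\Big(1+\frac{2r}{m_t}\Big).$$

**Theorem 3.** Let $\mathbf A$ be generic and satisfy (2). Let $\mathbf W\in\mathbb R^{N\times k}$ have rank $k$ and a first row of ones, and let $y_i=\mathbf Wa_i$. There are $C,\tau_0>0$, depending only on $\mathbf A$ and $\mathbf W$, with the following property.

If $Q\ge Q(\mathbf A)$ and $C\eta\le\tau\le\tau_0$, then with probability at least $1-\delta$, Algorithm 2 returns the columns of $\mathbf W$ in some order, each with error at most $C\tau$. For $\eta=\tau=0$ the recovery is exact. The algorithm uses $Q^2\operatorname{poly}(n,N,\log(Q/\delta))$ arithmetic operations.

Theorem 3 is proved in Appendix B. To use it for optimization, agent $i$ appends $\nabla g_i(x)$ to $y_i$. The average of the recovered columns then contains $\nabla h(x)$.

**Theorem 4.** Let $G$ be $(2f+1)$-connected, and consider a generic instance with real-analytic jobs that satisfies (2). For almost every choice of $n$ public probe points, the following holds for all $x$.

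Given $x$ and a budget $Q\ge Q(\mathbf A)$, each non-faulty agent computes $\nabla h(x)$ exactly with probability at least $1-\delta$. This takes polynomial communication and $Q^2\operatorname{poly}(n,d,\log(Q/\delta))$ arithmetic operations.

If each agent holds at most $s$ jobs and every job has at least $r/\rho$ holders, then

$$Q(\mathbf A)\le(3n)^{16\rho s+1}.$$

The non-faulty agents can therefore run any deterministic gradient method from a common starting point. For $T$ iterations, they all follow its fault-free trajectory with probability at least $1-nT\delta$. The only information about $\mathbf A$ that they use is the time budget $Q$.

**Corollary 2.** Let each agent independently hold a uniformly random set of $s$ jobs, where $1\le s\le k/2$, with arbitrary generic weights. If $n/(k\log k)\to\infty$, then with probability tending to one,

$$\sigma(\mathcal V)=(1+o(1))\,\frac{s(k-s)}{k(k-1)}\,n,$$

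and $Q(\mathbf A)\le(3n)^2k^{64}e^{64s}$ for every $f$ that satisfies (2).

Theorem 4 and Corollary 2 are proved in Appendix C. We have not optimized the exponents.

For $s=\lfloor k/2\rfloor$, the threshold (2) asymptotically meets the bound of Corollary 1, and the tolerable fraction tends to $1/8$ as $k$ grows. For $s=o(k)$, the threshold is asymptotically half the number of holders of a job. Knowing $\mathbf A$ cannot improve on this, since changing a job with at most $2f$ holders changes at most $2f$ local costs.

## 5 Summary and Conclusion

For generic instances, exact Byzantine optimization needs neither the assignment matrix nor a common optimum. For sound algorithms, the tight requirement is a positive surplus in every source component. Knowledge of the holder sets saves one unit of surplus. On $(2f+1)$-connected graphs with analytic jobs, the threshold is reached in polynomial time for balanced assignments of bounded load and for random assignments of logarithmic load.

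We leave open efficient decoding for dense assignments and for general directed graphs. The noise level allowed in Theorem 3 depends on the instance, and we do not prove a polynomial bound on it.

# Appendices

## A Necessary Condition

**Lemma 3.** Let $S$ be a source component. If two instances give each agent of $S$ the same local cost, then any algorithm has an execution on each instance such that the agents of $S$ are non-faulty and cannot tell the two apart.

*Proof.* Let $S$ arise by deleting $D$. Split $D$ into disjoint sets $F_1,F_2$ of size at most $f$. In execution $e_1$ the first instance is used and $F_1$ is faulty. In $e_2$ the second is used and $F_2$ is faulty.

Build the two executions together, round by round. The agents of $F_1$ send in $e_1$ what they send in $e_2$, and the agents of $F_2$ send in $e_2$ what they send in $e_1$. This is well defined because non-faulty messages depend only on earlier rounds. Every edge into an agent of $S$ starts in $S\cup D$. By induction, the agents of $S$ receive the same messages in both executions. ∎

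Let $b(x)=\sqrt{1+\|x\|^2}$. Its Hessian is positive definite. Hence $b+\varphi$ is admissible and strictly convex whenever $\varphi$ is smooth, supported in the unit ball, and small enough in the $C^2$ norm. All jobs below have this form.

### Proof of Theorem 1

Let $S$ be a source component of least surplus. By Lemma 1(c), there is a job $j$ such that $Z=S\setminus H_j$ falls into one of two cases.

*Case 1: $\sigma(S)<0$.* Here $Z$ has rank at most $k-2$. Choose $\psi\ne0$ with $\psi_j=0$ and $\psi^{\mathsf T}a_i=0$ for all $i\in Z$.

*Case 2: $\sigma(S)=0$.* Here some $i_0\in Z$ has a column outside the span of the other columns of $Z$. Choose $\psi$ with $\psi_j=0$, $\psi^{\mathsf T}a_{i_0}=1$, and $\psi^{\mathsf T}a_i=0$ for all other $i\in Z$.

**The jobs.** Fix $l_0$ with $\psi_{l_0}\ne0$. Choose small perturbations $\varphi_1,\dots,\varphi_k$ with

$$\nabla\varphi_l(0)=\big(\mathbb 1\{l=l_0\}-1/k\big)\xi$$

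for some vector $\xi\ne0$. We make them linearly independent by adding bumps with disjoint supports away from the origin. The jobs $h_l=b+\varphi_l$ are affinely independent, and their average has the unique minimizer $0$.

For small $\epsilon>0$, define

$$h'_l=\frac{h_l-\epsilon\psi_lh_j}{1-\epsilon\psi_l}=h_l+c_l(h_l-h_j),\qquad c_l=\frac{\epsilon\psi_l}{1-\epsilon\psi_l}.$$

These jobs are admissible. They have the same affine hull as the $h_l$, so they are affinely independent. Since $\sum_l\nabla h'_l(0)=c_{l_0}\xi\ne0$, the point $0$ does not minimize their average.

**The weights in $S$.** For $i\in S$, put

$$\mathbf A'_{li}=(1-\epsilon\psi_l)\mathbf A_{li}\quad(l\ne j),\qquad \mathbf A'_{ji}=\mathbf A_{ji}+\epsilon\,\psi^{\mathsf T}a_i .$$

These columns sum to one. They are nonnegative for small $\epsilon$, because $\psi^{\mathsf T}a_i\ge0$ on $Z$. Substitution gives $\sum_l\mathbf A'_{li}h'_l=g_i$.

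**Genericity in Case 1.** Keep the columns outside $S$. The holder sets are unchanged, and a small perturbation lowers no rank. Hence $\mathbf A'$ is generic.

**Genericity in Case 2.** The new columns of $S$ are the images of the old ones under an invertible map, so ranks within $S$ are unchanged. The only new positive entry is $(j,i_0)$. We check that $\nu$ is also unchanged within $S$.

Suppose that all agents of $I\subseteq S$ can be matched, with $i_0$ matched to $j$. Let $\mathcal M$ be the transversal matroid on $S$ defined by the jobs other than $j$. Then $I\setminus\{i_0\}$ is independent in $\mathcal M$. If $I$ is independent too, the new entry is not needed. Otherwise $I$ contains a unique circuit of $\mathcal M$, and this circuit contains $i_0$. On $Z$, the matroid $\mathcal M$ is the column matroid of $\mathbf A$, in which no circuit within $Z$ contains $i_0$. So the circuit contains some $i\in H_j$. Match $i$ to $j$, and match $I\setminus\{i\}$ to the other jobs. Again the new entry is not needed.

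Now choose the columns outside $S$ one at a time. Make each strictly positive, with sum one, and outside every proper subspace spanned by earlier columns. For every $I$, both its rank and its matching number then equal $\min\{k,\nu(I\cap S)+|I\setminus S|\}$. So $\mathbf A'$ is generic.

**Conclusion.** Suppose that an algorithm solves the first instance. By Lemma 3, it has an execution on the second in which the agents of $S$ converge to $0$, which is not optimal. The algorithm is therefore not sound, proving (i). In Case 1 the two instances have the same holder sets, proving (ii). ∎

### Proof of Proposition 1

Let $S$ be the given source component. Take $h_j=b+p_j\varphi$, where $\varphi$ is small, $\nabla\varphi(0)\ne0$, and the numbers $p_j$ are distinct with sum zero. Then $X=\{0\}$. Replace $p_l$ by $p_l+\epsilon$, so that $0$ is no longer optimal.

Each $i\in S\cap H_l$ holds another job $u$. Move the weight

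$$\frac{\epsilon\,\mathbf A_{li}}{p_l+\epsilon-p_u}$$

from job $l$ to job $u$. This restores $g_i$. For small $\epsilon$, the new matrix is generic and has the same holder sets. Lemma 3 completes the proof. ∎

## B Analysis of Algorithm 2

Throughout this appendix, the hypotheses of Theorem 3 hold. Ranks refer to the true columns $a_i$, or equivalently to the vectors $y_i$.

**Lemma 4.** There are $C_0\ge1$ and $\tau_0>0$, depending only on $\mathbf A$ and $\mathbf W$, such that the following hold whenever $C_0\eta\le\tau\le\tau_0$ and $I$ is a set of non-faulty agents.

(a) If $I\subseteq Z(U)$, then $I$ has rank at most $\dim U$. In case of equality, $\Pi_U$ is within $C_0\tau$ of the projector onto $\operatorname{span}\{y_i:i\in I\}$.

(b) If $I$ is independent and $U=\operatorname{span}\{\hat y_i:i\in I\}$, then a non-faulty agent $v$ lies in $Z(U)$ exactly when $y_v\in\operatorname{span}\{y_i:i\in I\}$.

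*Proof.* Let $\beta>0$ be the least singular value over all independent subfamilies of $y_1,\dots,y_n$.

(a) Each $y_i$ with $i\in I$ is within $2\tau$ of $U$. Expanding in a basis, every unit vector in their span is within $2\sqrt n\,\tau/\beta$ of $U$. For small $\tau_0$ this is less than one, so projection onto $U$ is injective on the span. If the dimensions are equal, the same quantity bounds the sines of all principal angles. This gives the bound on the projectors.

(b) If $y_v=\sum_{i\in I}c_iy_i$, then $\hat y_v$ is within $(1+\sum|c_i|)\eta$ of $U$. There are finitely many such representations, so this distance is at most $\tau$ for large $C_0$. The converse follows from (a), applied to $I\cup\{v\}$. ∎

**Lemma 5.** Let $1\le t\le k-1$, and let $I\subseteq\mathcal V\setminus H_j$ have rank at most $k-1-t$. Then at least $m_t+f+1$ non-faulty agents lie outside $I\cup H_j$.

*Proof.* By Lemma 1(b), some $T\not\ni j$ satisfies $|H_T\cap I|\le|T|-t$. In particular $|T|\ge t$, so $|H_T\setminus H_j|\ge\sigma_t+|T|$. Thus at least $\sigma_t+t=m_t+2f+1$ agents lie outside $I\cup H_j$. At most $f$ of them are faulty. ∎

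Together, Lemmas 4(a) and 5 give the following bound for every job $j$ and every subspace $U$:

$$\dim U=k-1-t\quad\Longrightarrow\quad\big|\mathcal V\setminus(\mathcal F\cup H_j\cup Z(U))\big|\ge m_t+f+1. \tag{4}$$

Call a chain in $\mathcal V$ *good for $j$* if its first $k$ picks are non-faulty and its first $k-1$ picks lie outside $H_j$.

**Lemma 6.** A random chain in $\mathcal V$ is good for $j$ with probability at least $1/Q(\mathbf A)$. In that case, the projectors of $U_{k-1}$ and $U_k$ are within $C_0\tau$ of those of $\Phi_j$ and the range of $\mathbf W$, respectively. No test rejects either subspace.

*Proof.* Consider step $q=k-1-t$. By (4), the set $O_q$ contains at least $m_t$ non-faulty agents outside $H_j$. It contains at most $r+f\le2r$ other agents. So the first $k-1$ picks are as required with probability at least $\prod_t(1+2r/m_t)^{-1}$.

By Lemma 4(b), these picks are independent, and $O_{k-1}$ then contains every non-faulty holder of $j$. There is at least one such holder. So the next pick is non-faulty with probability at least $1/(1+f)\ge1/(1+2r)$. This proves the probability bound. The distance bounds follow from Lemma 4(a).

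By Lemma 4(b), the set $Z(U_{k-1})$ contains all non-faulty agents outside $H_j$. In any test of $U_{k-1}$, (4) gives $|O_{k-1-t}|\ge m_t+f+1$. The corresponding factor of (3) is at least $(1+2r/m_t)^{-1}$. So the test does not reject.

The set $Z(U_k)$ contains all non-faulty agents, so the same bounds hold for the first $k-1$ factors in a test of $U_k$. For the last factor, let $I$ be the set of non-faulty agents outside $O_{k-1}$. It has rank at most $k-1$. The span of its vectors therefore fails to contain some facet $\Phi_l$, and $I\setminus H_l$ has rank at most $k-2$. Lemma 5 gives $|O_{k-1}|\ge f+2$. The last factor is thus at least $1/(1+2r)$, and the product is at least $1/Q(\mathbf A)$. ∎

Call a candidate $U$ *genuine* if the non-faulty agents of $Z(U)$ form a cyclic set of rank $\dim U$. By Lemmas 1(a) and 4(a), the projector of a genuine candidate is within $C_0\tau$ of that of a face of the same dimension.

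**Lemma 7.** If $U$ is not genuine, a test rejects it with probability at least $1/Q$.

*Proof.* Let $u=\dim U$. The non-faulty agents of $Z(U)$ have rank at most $u$. Either their rank is smaller than $u$, or deleting one of them makes it so. Hence there is a set $B\supseteq\mathcal F$, with $|B|\le f+1$, such that $Z(U)\setminus B$ has rank less than $u$.

Let $J_q$ be the indicator that the first $q$ picks of the test avoid $B$. Picks that avoid $B$ are independent by Lemma 4(b), so there cannot be $u$ of them.

Let $\pi_q$ be the product of the first $q$ factors of (3), with $\pi_0=1$. The first $q$ picks determine $\pi_{q+1}$. Let $\theta$ be the first $q<u$ with $\pi_{q+1}<1/Q$, and let $\theta=u$ if there is none. Then $\theta$ is a stopping time, $\pi_\theta\ge1/Q$, and the test rejects exactly when $\theta<u$.

For $q<\theta$, the next pick avoids $B$ with conditional probability at least $1-(f+1)/|O_q|$. Hence $J_q/\pi_q$, stopped at $\theta$, is a submartingale that starts at one. Since $J_\theta=0$ when $\theta=u$,

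$$1\le\mathbb E\big[J_\theta/\pi_\theta\big]\le Q\,\Pr(J_\theta=1)\le Q\,\Pr(\theta<u).\qquad∎$$

### Proof of Theorem 3

Condition (2) implies that $\mathbf A$ has rank $k$, so $k\le n$. By Lemma 6, except with probability $ne^{-M/Q}\le\delta/2$, the sampling step contains a good chain for every job. There are at most $nM$ candidates. By Lemma 7, except with probability $\delta/2$, every survivor is genuine.

Assume that both events hold. Then $\hat k=k$. Every survivor of dimension $k-1$ is within $C_0\tau$ of a facet, and every facet has such a survivor. Distinct facets are a fixed positive distance apart. For small $\tau_0$, the selection step therefore keeps exactly one survivor for each facet. Number them accordingly.

The positive semidefinite matrix $\sum_{l\ne j}(\mathbf I-\Pi_{\Phi_l})$ has kernel $\operatorname{span}w_j$. It is therefore positive definite on the vectors with first coordinate zero. So the least-squares problem for the true facets is a nonsingular linear system with solution $w_j$. Using the selected subspaces changes its coefficients by $O(\tau)$. For small $\tau_0$, the solution changes by $O(\tau)$ as well. Choose $C\ge C_0$ to cover this constant.

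Each chain takes $\operatorname{poly}(n,N)$ operations. The algorithm runs at most $M+nM\lceil Q\ln(2nM/\delta)\rceil$ chains, and the selection step compares at most $(nM)^2$ pairs. This gives the stated running time. ∎

## C Exact Gradients and Running Time

### Proof of Theorem 4

Draw the probe points independently from a Gaussian distribution, and add the rows of $\mathbf W$ one at a time. Suppose that the current matrix has a kernel vector $c\ne0$. Then $\sum_jc_j=0$, so $\sum_jc_jh_j$ is a nonzero analytic function. It is almost surely nonzero at the next probe, and the rank increases. Since $k\le n$, almost every choice of $n$ probes gives rank $k$.

Appending the gradients at any $x$ preserves both this rank and the relation $y_i=\mathbf Wa_i$. Theorem 3, with $\eta=\tau=0$ and $N=n+d+1$, now gives $\nabla h(x)$. Each ordered pair of agents sends one vector over at most $2f+1$ paths, so the communication is polynomial.

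It remains to bound $Q(\mathbf A)$. Put $\gamma=\rho s$. Counting incidences gives $|H_T|\ge|T|r/\gamma$. If $r\ge2\gamma$, then $|H_j|\le r$ and $2f+1\le r$ give

$$m_t\ge\frac{tr}{2\gamma}-2r\ge\frac{tr}{4\gamma}\qquad\text{for }t\ge8\gamma .$$

If $r<2\gamma$, the bound $m_t\ge tr/(4\gamma)$ follows from $m_t\ge t$. In both cases $2r/m_t\le8\gamma/t$ for $t\ge8\gamma$. Each of the remaining factors of $Q(\mathbf A)$ is at most $3n$, and there are at most $8\gamma+1$ of them. Hence

$$Q(\mathbf A)\le(3n)^{8\gamma+1}k^{8\gamma}\le(3n)^{16\gamma+1}.\qquad∎$$

### Proof of Corollary 2

For $|T|=t$ and $j\notin T$, an agent lies in $H_T\setminus H_j$ with probability

$$p_t=\Big(1-\frac sk\Big)\left(1-\frac{\binom{k-1-t}{s}}{\binom{k-1}{s}}\right)\ge\frac{1-e^{-ts/k}}2\ge\frac14\min\Big\{1,\frac{ts}k\Big\}\ge\frac t{4k}.$$

By Chernoff's bound, $|H_T\setminus H_j|$ differs from $np_t$ by more than $\epsilon np_t$ with probability at most $2\exp(-\epsilon^2nt/(12k))$. There are at most $k^{2t}$ pairs $(j,T)$ with $|T|=t$. Since $n/(k\log k)\to\infty$, a union bound shows that, with probability tending to one, all these counts equal $(1+o(1))np_t$. In the same way, $r\le2ns/k$.

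The sequence $p_t$ is nondecreasing, and $t=o(np_t)$ uniformly in $t$. Hence $\sigma_t=(1+o(1))np_t$ for all $t$. Since $\sigma(\mathcal V)=\sigma_1$ and $p_1=s(k-s)/(k(k-1))$, the first claim follows.

For $k\ge3$, we have $p_2-p_1=p_1\big(1-\frac{s-1}{k-2}\big)\ge p_1/2$. Thus $p_1\le\frac23p_t$ for $t\ge2$. Under (2) and for large $n$,

$$m_t\ge\sigma_t-\sigma_1\ge\frac{np_t}4,\qquad\text{so}\qquad\frac{2r}{m_t}\le64\Big(\frac sk+\frac1t\Big)\qquad(t\ge2).$$

The factors of $Q(\mathbf A)$ with $t\ge2$ therefore multiply to at most $e^{64s}k^{64}$. Each of the other two factors is at most $3n$. ∎
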